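# The Golden-Ratio Barrier for Euler FTRL in Bandits: Retention, Sparsity, and Recovery after a Switch

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandit learner that has written off an arm needs some way of noticing when that arm becomes the best one. Euler regularizers keep a polynomial floor under every probability, and Cichocki asked whether this floor speeds up recovery. We determine how well follow-the-regularized-leader (FTRL), with importance-weighted estimates and a constant rate, can track a switching arm when its regularizer is chosen from this family.

For two arms, $T$ rounds and $S\ge2$ segments, every member has regret $\Omega(S^{1-r}T^{r})$, where $r=(\sqrt5-1)/2\approx0.618$. This holds even if all parameters depend on $S$ and $T$. It extends to every potential with nonincreasing, log-convex curvature, including the usual Shannon, Tsallis and log-barrier hybrids. Once losses are mapped to $[1/2,1]$, the bound is attained by the sparse entmax geometry whose index is the golden ratio.

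Fixed polynomial floors do much worse, with regret $\Omega(T/\ln T)$ after one switch. In the other direction, a shifted entropy, whose curvature is not log-convex, has regret $O(\sqrt{SNT\ln(NT/S)})$ on $N$ arms without restarts, discounting or mixing.

## 1. Introduction

FTRL bases each decision on the sum of all past losses. Under full information this prevents tracking: Jacobsen and Cutkosky [6, Theorem 2] showed that a single reversal forces linear regret. The established remedies alter the memory of the algorithm. They include fixed share [5], its bandit version Exp3.S [2, 3], history pruning [7], and combinations of learners running on different time scales [8].

Cichocki [1] studies a different design choice, the shape of the regularizer. His Euler potentials have curvature

$$h_{a,b,\lambda}(w)=\alpha_\lambda w^{a-1}+(1-\alpha_\lambda)w^{b-1},\qquad \alpha_\lambda=\frac{|a|}{|a|+b\lambda^{b-a}},\tag{1}$$

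with $a\le0\le b\le1$ and $\lambda>0$. Shannon entropy is the limit $a=b=0$, and $(a,b)=(-\frac12,0)$ gives the Tsallis-INF regularizer [3, 4]. For $a<0$, probabilities decay only polynomially in the score gap. For $a=0<b$, the decision rule is $(1+b)$-entmax [13], which can assign probability zero.

Question Q3 of [1] asks whether the polynomial floor shortens recovery in bandits. Its open problem "Retention versus recovery" asks for a dynamic-regret bound in terms of the parameters.

The full-information obstruction does not settle these questions. Under bandit feedback an arm accumulates no estimated loss while it is not drawn, so its deficit shrinks. A draw then restores the deficit in one large jump. Riou and Honda [9] analyze this process of descents and jumps for Tsallis-INF in a stationary environment.

**Purpose of the paper.** We ask how much tracking ability this effect can deliver across the whole family. We know of no earlier determination of the optimal switching regret within such a class of regularizers.

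**Contributions.**

1. **A barrier for the whole family.** Theorem 1 gives the lower bound $cS^{1-r}T^r$ with an absolute constant.
2. **The exact rate of every sparse member.** Theorem 2 gives the exponent $\max\{\frac1{1+b},\frac{1+b}{2+b}\}$. It equals $r$ at $b=r$, so the barrier is sharp.
3. **A potential that crosses the barrier.** Theorem 3 shows that log-convex curvature is the obstruction.
4. **A negative answer for polynomial floors.** Theorem 4 shows that a fixed floor leaves the regret within a logarithmic factor of linear.

**Relationship to earlier techniques.** Setting small probabilities to zero keeps cumulative loss estimates close to one another. This idea appears in the first-order bounds of Allenberg et al. [10] and Neu [11]. Shifted multiplicative weights, with recursive updates, were used against moving comparators by Buchbinder et al. [12]. Balancing upward and downward level crossings is a standard queueing technique [15].

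**How the paper is organized.** Section 2 fixes the model, Sections 3–5 present the results, and Section 6 records their limits. Longer proofs are in Appendix A.

**Notation and scope.** Throughout, $r=(\sqrt5-1)/2$, so $1-r^2=r$ and $1+r$ is the golden ratio. The positive constants $c,C$ may change from line to line and are absolute unless stated otherwise. We write $f\asymp g$ for $cg\le f\le Cg$.

## 2. Bandit FTRL and its switching regret

> **Question.** Which algorithms are compared, and on which losses?
> **Key idea.** Keep the bandit algorithm of [1] and vary only its potential and rate.
> **Remember.** Old evidence erodes only while the leading arm incurs positive loss.

**Definition 1.** A potential $\phi\in C^2(0,1]$ is *admissible* if $\phi'(1)=0$ and its curvature $h=\phi''$ is positive and nonincreasing. We put $\phi(0)=\phi(0^+)$. The curvature is *log-convex* if $u\mapsto\ln h(e^u)$ is convex.

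Every positive combination of nonpositive powers of $w$ is a nonincreasing, log-convex curvature. This covers (1) and all mixtures of Euler potentials. Log-convexity is one of the design properties established in [1].

Fix $N\ge2$ and $\eta>0$. Starting from $\mathbf Z_0=\mathbf 0$, the learner draws $I_t\sim\mathbf w_t$, where

$$\mathbf w_t=\arg\min_{\mathbf w\in\Delta_N}\Big\{\eta\langle\mathbf Z_{t-1},\mathbf w\rangle+\sum_i\phi(w_i)\Big\},\qquad \mathbf Z_t=\mathbf Z_{t-1}+\frac{\ell_{t,I_t}}{w_{t,I_t}}\,\mathbf e_{I_t}.\tag{2}$$

Its switching regret is

$$\mathrm{Reg}_T(S)=\sup\ \mathbb E\sum_{t=1}^T(\ell_{t,I_t}-\ell_{t,i_t}).\tag{3}$$

The supremum is over fixed loss sequences in $[1/2,1]^N$ and arm sequences $(i_t)$ with at most $S$ constant segments.

Lower bounds for (3) also hold for losses in $[0,1]$. Upper bounds transfer to $[0,1]$, at the cost of a factor two, by feeding $(1+\ell)/2$ to the algorithm. Some offset is necessary.

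**Proposition 1 (Zero losses defeat every potential).** *Let $N=2$ and allow losses in $[0,1]$. For $T\ge64$, every admissible potential and every $\eta>0$ give regret at least $cT$ on some instance with one switch.*

The proof, in Appendix A.1, adapts the tuning argument from an exercise on the variance of Exp3 in [14, Chapter 11].

## 3. The golden-ratio barrier

> **Question.** How small can the switching regret be when the entire geometry is tuned?
> **Key idea.** A draw made with probability about $1/T$ buries an arm for about $T$ rounds. The learner must pass through such probabilities quickly.
> **Remember.** Log-convex curvature then forces the bad arm to be drawn too often.

**Theorem 1 (Lower bound for log-convex curvature).** *Let $N=2$ and $2\le S\le T$. For every admissible potential with log-convex curvature and every $\eta>0$,*

$$\mathrm{Reg}_T(S)\ \ge\ c\,S^{1-r}T^{r}.$$

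### 3.1 The gap and the test block

For two arms, (2) depends only on the gap $D=Z_2-Z_1$. Let $p(D)$ be the probability of arm 2. The function $p$ is continuous and nonincreasing, and $p(0)=1/2$. Put

$$G(w)=\frac{\phi'(1-w)-\phi'(w)}{\eta},\qquad \tau(w)=\frac{w\,h(w)}{\eta}.$$

Then $G$ is strictly decreasing and $p(G(w))=w$ for $0<w<1$. Since $h$ is nonincreasing, for $0<w\le w'\le1/2$ we have

$$\int_w^{w'}\tau(u)\frac{du}u\le G(w)-G(w')\le2\int_w^{w'}\tau(u)\frac{du}u,\qquad \tau(w)\le2\big[G(w/2)-G(w)\big].\tag{4}$$

A *test block of size $L$* has $2L$ rounds and starts from an arbitrary gap $D_0\le0$. Its switch time $s$ equals $L$ with probability $1/2$ and is otherwise uniform on $\{0,\dots,L-1\}$. The losses are $(\frac12,1)$ in the first $s$ rounds and $(1,\frac12)$ afterwards.

Let $R$ be the expected regret of the block against the better arm of each round. The first round alone gives $R\ge1/8$.

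Concatenate $K=\lfloor S/2\rfloor$ independent blocks of size $L=\lfloor T/(2K)\rfloor\asymp T/S$, and give the arms equal losses in any leftover rounds. Label the arms uniformly at random in each block. Whatever the past, a block then starts with $D_0\le0$ with probability at least $1/2$. Since regret is nonnegative in every round,

$$\mathrm{Reg}_T(S)\ \ge\ \frac K2\,\inf_{D_0\le0}R.\tag{5}$$

This random instance does not depend on the potential or the rate.

### 3.2 What small regret forces

The next lemma does not use log-convexity.

**Lemma 1.** *There is an absolute $c_0>0$ with the following property. Suppose that $\phi$ is admissible and $R\le c_0L$. Put $Y=G(1/L)$ and $Y'=G(2/L)$. Then there are numbers $n$ and $v$ such that:*

*(i) $Y\le80R$;*

*(ii) $cL/R\le n\le4R$ and $n(Y-Y')\le CR$;*

*(iii) $Y-G(v)=1/v$ and $1/(80R)\le v\le80R/L$;*

*(iv) if $1/L<\epsilon v<v$ and $Y-G(\epsilon v)\le1/(100v)$, then $n\ge\epsilon vL/5$.*

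See Appendix A.2 for the proof. Here $n$ is the expected number of times that the probability of the bad arm drops below $1/L$. The number $v$ is the probability from which one draw takes it exactly to $1/L$.

*Proof of Theorem 1.* By (5), it suffices to show $R\ge cL^r$. Since $R\ge1/8$, we may assume that $L$ is large and $R\le L^r$. Lemma 1 and (4) give

$$\tau(1/2)\le160R,\qquad \tau(v)\le\frac2v,\qquad \tau(2/L)\le2(Y-Y')\le\frac{CR}n\le\frac{CR^2}L.\tag{6}$$

By log-convexity, an inequality $\tau(w)\le Aw^\chi$ that holds at both ends of an interval holds throughout it. We use this twice.

*First use.* We claim that $\tau(w)\le(2/v)(w/v)^{1/5}$ on $[2/L,v]$. At $w=v$ this is (6). At $w=2/L$ the right side is at least $cLR^{-6/5}$ by (iii). This exceeds $CR^2/L$ for large $L$, because $16r/5<2$. The claim follows.

Take $\epsilon=4000^{-5}$. Then $\epsilon v\ge2/L$ for large $L$, and (4) gives

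$$Y-G(\epsilon v)\le\frac{CR^2}L+\frac{20\epsilon^{1/5}}v\le\frac1{100v}.$$

The last step uses $vR^2/L\le80L^{3r-2}\to0$. Part (iv) now yields $v\le Cn/L$.

*Second use.* Write $n=L^\chi$. By (ii), $1/3\le\chi\le1$ for large $L$. By (6), $\tau(w)\le CRw^\chi$ at both ends of $[2/L,1/2]$, and hence on the whole interval. Therefore

$$\frac1v=Y-G(v)\le CRL^{-\chi}+CRv^\chi\le CRv^\chi.$$

Together with $v\le CL^{\chi-1}$, this gives $R\ge cL^{1-\chi^2}$. Part (ii) also gives $R\ge L^\chi/4$. Finally, $\max\{\chi,1-\chi^2\}\ge r$. ∎

## 4. Sparse and shifted potentials: attaining and crossing the barrier

> **Question.** Is the exponent $r$ sharp, and is log-convexity needed?
> **Key idea.** If the potential has finite slope at zero, an arm spends little time at dangerously small positive probabilities.
> **Remember.** Golden-ratio entmax attains the barrier, and a shifted entropy crosses it.

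**Theorem 2 (Exact rates on the sparse boundary).** *Fix $0<b\le1$, let $h(w)=w^{b-1}$, and put*

$$\theta=\theta(b)=\max\Big\{\frac1{1+b},\ \frac{1+b}{2+b}\Big\}.$$

*Let $2\le S\le T$. For every $N$, the rate $\eta=(S/T)^{(1-\theta)(1+b)}$ gives*

$$\mathrm{Reg}_T(S)\le C_bN^3\,S^{1-\theta}T^\theta.$$

*For $N=2$, every $\eta>0$ gives $\mathrm{Reg}_T(S)\ge c_bS^{1-\theta}T^\theta$.*

The function $\theta$ has its unique minimum at $b=r$, where it equals $r$. Theorems 1 and 2 therefore give, for two arms,

$$\boxed{\ \inf_{a\le0\le b\le1,\ \lambda>0,\ \eta>0}\mathrm{Reg}_T(S)\ \asymp\ S^{(3-\sqrt5)/2}\;T^{(\sqrt5-1)/2}.\ }$$

**Remark 1 (Interpretation).** For one switch, put $v=\eta^{1/(1+b)}$. The proofs exhibit three costs:

- Moving from one arm to the other costs $v^{-(1+b)}$.
- Drawing the bad arm costs $vT$.
- Occasionally burying it for a constant fraction of the horizon costs $T(vT)^{-b}$.

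All three can be balanced only when $b^2+b=1$.

**Theorem 3 (Shifted entropy).** *Let $0<\delta\le1/N$, $h(w)=1/(w+\delta)$ and $\eta=\delta/2$. For all $1\le S\le T$,*

$$\mathrm{Reg}_T(S)\le C\Big(\frac{S\ln(2/\delta)}\delta+N\delta T\Big).$$

*The choice $\delta=\min\{1/N,\sqrt{S\ln(NT/S)/(NT)}\}$ gives $\mathrm{Reg}_T(S)\le C\sqrt{SNT\ln(NT/S)}$.*

Both theorems are proved in Appendices A.3 and A.4.

**Remark 2 (What is new in Theorem 3).** Fixed-share algorithms already achieve this order [2, 3]. Here it is achieved by the unmodified rule (2), which keeps every estimate at full weight forever. The potential is the logarithmic limit of the shifted gate that [1] proposes for mixture-of-experts routing.

## 5. What does a polynomial floor add?

> **Question.** Does retention produce fast recovery?
> **Key idea.** A floor makes an arm linger at probabilities where one draw is disastrous.
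> **Remember.** A fixed floor cannot improve the exponent of the trivial bound.

**Theorem 4 (Polynomial floors recover slowly).** *Fix $-1<a<0\le b\le1$ and $\lambda>0$, and let $N=2$. There is $c=c(a,b,\lambda)>0$ such that, for all $T\ge2$ and $0<\eta\le1$,*

$$\mathrm{Reg}_T(2)\ \ge\ \frac{c\,T}{\ln\big(2+T\eta^{1/(1-|a|)}\big)}.$$

See Appendix A.5 for the proof. At the usual rate $\eta\asymp T^{-1/2}$, the regret is linear whenever $|a|\ge1/2$. This includes the exponent $a=-1/2$, which [1] recommends for static bandit regret. The sparse boundary, which [1] sets aside for importance-weighted bandits, contains the best geometry for tracking.

**Corollary 1 (Uniqueness).** *Let $N=2$ and fix a member of (1) with $(a,b)\ne(0,r)$. For some $\epsilon>0$ and all large $T$, $\inf_{\eta>0}\mathrm{Reg}_T(2)\ge T^{r+\epsilon}$.*

*Proof.* For $a=0<b$, use Theorem 2. Otherwise, either $R>c_0L$, or Lemma 1 gives $Y-Y'\le CR^2/L$ and $Y\ge1/v\ge cL/R$. In the latter case $R^3\ge cL^2(Y-Y')/Y$. The ratio $(Y-Y')/Y$ does not depend on $\eta$. It tends to $1-2^{-|a|}$ if $a<0$, and it is asymptotic to $\ln2/\ln L$ for Shannon entropy. Since $2/3>r$, (5) completes the proof. ∎

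## 6. What is proved and what remains open

The table summarizes the results for two arms and one switch.

| Geometry | Regret | Result |
|---|---|---|
| Fixed floor, $-1<a<0$, $\eta\le1$ | $\Omega(T/\ln T)$ | Theorem 4 |
| Sparsemax or $1.5$-entmax, best rate | $\Theta(T^{2/3})$ | Theorem 2 |
| Best log-convex curvature, best rate | $\Theta(T^{0.618\ldots})$ | Theorems 1 and 2 |
| Shifted entropy, tuned | $O(\sqrt{T\ln T})$ | Theorem 3 |

All statements concern rule (2). They do not cover time-varying rates, other estimators or horizon-dependent loss offsets. Theorem 4 is a lower bound only. We leave open the optimal dependence on $N$ in Theorem 2, and the part of question Q3 that concerns Markov decision processes.

## 7. Conclusions

Under bandit feedback, the regularizer determines how quickly FTRL sheds old evidence. Within the Euler family, the best possible switching regret is of order $S^{1-r}T^r$. Among fixed geometries, only golden-ratio entmax attains it. Improving on it within rule (2) and the admissible potentials requires giving up log-convex curvature, and shifting the entropy is enough.

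## Appendix A. Proofs of results in the main text

### A.1 Proof of Proposition 1

Let $L=2\lfloor T/4\rfloor\ge32$ and $Y=\min\{G(8/L),L/8\}>0$. Use the losses $(0,u)$ for $L/2$ rounds, then $(0,1)$ for $L/2$ rounds, and then $(1,0)$.

In the first phase the gap moves only when arm 2 is drawn. It passes through the points $x_0=0$ and $x_{j+1}=x_j+u/p(x_j)$. For $u=1$, let $k$ be the first index with $x_k\ge Y$. The mean time to reach $x_k$ is

$$\sum_{j<k}1/p(x_j)=x_k\le Y+L/8\le L/4.$$

Decrease $u$ continuously until $x_k=Y$. This decreases each $x_j$, and hence the mean time. So the gap reaches $Y$ during the first phase with probability at least $1/2$.

If $Y<L/8$, then $p(Y)=8/L$. The next draw of arm 2 then falls in the second phase with probability at least $(1-8/L)^{L/2}(1-e^{-4})\ge c$, and it adds $L/8$ to the gap.

In either case the gap at time $L$ is at least $L/8$ with probability at least $c$. While it is nonnegative, it falls by at most $2$ per round and arm 1 has probability at least $1/2$. The last phase therefore costs at least $cL$. ∎

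### A.2 Proof of Lemma 1

**Crossing identities.** Let $D_0\le0,D_1,\dots,D_L$ be the gaps under the losses $(\frac12,1)$. The test block follows this chain until time $s$. From $x$, the chain *jumps* to

$$\Gamma(x)=x+1/p(x)$$

with probability $p(x)$. Otherwise it falls by $d(x)=1/(2-2p(x))$. The map $\Gamma$ is increasing, $d\ge1/2$ everywhere, and $d\le1$ on $[0,\infty)$.

Let $\mu=\sum_{t<L}\mathrm{law}(D_t)$, a measure of total mass $L$. For $y\ge0$, the expected number of upward crossings of $y$ is

$$U(y)=\int p(x)\,\mathbf 1\{x\le y<\Gamma(x)\}\,\mu(dx).$$

Let $V(y)$ be the expected number of $t<L$ with $D_{t+1}\le y<D_t$. Crossings alternate, so

$$U(y)-V(y)=\Pr(D_L>y).\tag{7}$$

Let $f\ge0$ vanish on the negative axis, and let $\bar f(x)$ be its mean over $[x-d(x),x)$. Since $(1-p)d=1/2$, Fubini's theorem gives

$$\int fV\,dy=\frac12\int_{x>0}\bar f\,d\mu.\tag{8}$$

In particular, for $0\le y_1<y_2$,

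$$\tfrac12\,\mu[y_1+1,y_2]\le\int_{y_1}^{y_2}V\,dy\le\tfrac12\,\mu(y_1,y_2+1).\tag{9}$$

Between jumps the chain falls by at least $1/2$ per round. Such a descent visits $(y_1,y_2]$ only if it follows a jump that lands above $y_1$. Hence

$$\mu(y_1,y_2]\le\big(2(y_2-y_1)+1\big)\int p\,\mathbf 1\{\Gamma>y_1\}\,d\mu.\tag{10}$$

**Bounds in terms of regret.** Before the switch, each jump costs $1/2$. After it, each round with nonnegative gap costs at least $1/4$ in conditional expectation and lowers the gap by at most $2$. At least $L$ rounds remain, so they cost at least $\frac18\min\{D_s^+,2L\}$. Averaging over $s$ gives

$$\int p\,d\mu\le4R,\qquad \mathbb E\min\{D_L^+,2L\}\le16R,\qquad \int\min\{x^+,2L\}\,d\mu\le16LR.\tag{11}$$

Call a jump *large* if it is made with $p\le2/L$, and let $L\ge5$. A large jump lands above $L/2$. After it, either $D_L\ge L/4$ or $\sum_{t<L}\min\{D_t^+,2L\}\ge L^2/16$. By (11) and Markov's inequality, a large jump occurs with probability at most $320R/L$. Given the first one, the expected number of later ones is at most $2$. Thus

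$$B:=\int p\,\mathbf 1\{p\le2/L\}\,d\mu\le960R/L.\tag{12}$$

From now on assume $R\le c_0L$ with $c_0$ small. Since $R\ge1/8$, this makes $L$ large. Also $B\le1$.

**Step 1: half of the time is spent above $Y$.** By (10) and (11),

$$\mu(-\infty,0]\le8R,\qquad \mu(0,1]\le12R,\qquad \mu(L,\infty)\le16R.$$

Hence (7), (9) and (11) give

$$\int p(x)\,\big|[x,\Gamma(x))\cap[0,2L]\big|\,\mu(dx)=\int_0^{2L}U\,dy=\frac L2+O(R).$$

The left integrand is at most $\min\{1,2Lp(x)\}$. It equals $1$ when $0\le x\le L$ and $p(x)\ge1/L$. By (12), states with $p<1/L$ contribute $O(R)$. Consequently,

$$\mu(-\infty,Y]=L/2+O(R),\qquad \mu(Y,\infty)=L/2+O(R).\tag{13}$$

For small $c_0$, both masses are at least $2L/5$.

**Step 2: parts (i) and (ii).** By (11), $\mu(80R,\infty)\le L/5$. Thus $Y<80R$ and $\mu(Y,80R]\ge L/5$. Put $n=U(Y)\le4R$. Then (10) gives

$$L/5\le(160R+1)(n+B),$$

so $n\ge cL/R\ge4$.

A jump across $Y$ that is not large crosses every $y\in[Y',Y]$. For these $y$, (7) gives $V(y)\ge n-B-1\ge n/2$. By (9) and (12),

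$$n(Y-Y'-1)\le\mu(Y',Y)\le LB\le960R.$$

Adding $n\le4R$ proves (ii).

**Step 3: part (iii).** Let $w_0=20R/L\in(1/L,1/8)$. By (11), $\mu\{p\ge w_0\}\le L/5$, so $\mu(G(w_0),Y]\ge L/5$. Then (10) gives $2(Y-G(w_0))+1\ge1/w_0$, and hence $Y-G(w_0)\ge1/(4w_0)$.

The continuous function $G(w)+1/w$ is therefore below $Y$ at $w=4w_0$. It is above $Y$ at $w=1/L$. So it equals $Y$ at some $v\le80R/L$. Since $G(v)\ge0$, we also have $1/v\le Y\le80R$.

**Step 4: part (iv).** A jump made with $p>2v$ lands below

$$G(v)+\frac1{2v}=Y-\frac1{2v}<G(\epsilon v).$$

The other jumps number at most $2vL$ in expectation. By (10),

$$\mu(G(\epsilon v),Y]\le\Big(\frac1{50v}+1\Big)2vL=\frac L{25}+O(R).$$

A jump from $[0,G(v)]$ stays within $[0,Y]$. By (7), (9), (11) and (13),

$$\mu[0,G(v)]\le\int_0^YU\,dy\le\tfrac12\mu(0,Y+1)+16R\le\frac L4+O(R).$$

Here we also used $\mu(Y,Y+1]\le12R$, which follows from (10).

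Subtracting these two bounds and $\mu(-\infty,0]\le8R$ from (13) leaves $\mu(G(v),G(\epsilon v)]\ge L/5$. On this interval $p\ge\epsilon v$, and every jump crosses $Y$. Hence $n\ge\epsilon vL/5$. ∎

### A.3 A tracking bound for potentials with finite slope at zero

Write $m=1/h$, $\omega(w)=wh(w)$ and $g=-\phi'/\eta$, with values at zero defined by limits.

**Lemma 2.** *Let $\phi$ be admissible with $g(0)<\infty$. Suppose that $\omega$ is nondecreasing, $\omega\le1$, and $\sum_im(w_i)\le M$ on $\Delta_N$. Suppose that $v\le1/N$ satisfies $v\tau(v)=1$.*

*Put $v_j=ve^{-j}$, let $J$ be the first index with $\tau(v_J)\le1$, and put $\bar\tau=g(0)-g(v_J)$. The regret against a comparator with segment lengths $L_1,\dots,L_S$ is at most*

$$CM^2\Big[S\Big(g(0)+\frac1\eta\Big)+(1+\bar\tau)NvT+\sum_{k=1}^S\sum_{j<J}\min\{1,L_kv_j\}\,e^j\tau(v_j)\Big].\tag{14}$$

*Proof.* The assumptions give $m(w)\ge w$, $M\ge1$ and $\eta\le v\le1/N$.

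Let $\psi$ be the inverse of $\phi'$, extended by zero to the left. It is convex, and $\psi'=m\circ\psi\ge\psi$ where $\psi>0$. The optimality conditions for (2) read

$$w_{t,i}=\psi(-\eta X_{t,i}),\qquad X_{t,i}=Z_{t-1,i}-\nu_t\ge0,$$

where $\nu_t$ enforces unit mass. Thus $X_{t,i}=g(w_{t,i})$ whenever $w_{t,i}>0$. The multiplier is nondecreasing in each coordinate of $\mathbf Z$, so $\xi_t=\nu_{t+1}-\nu_t\ge0$.

**Step 1: the multiplier advances steadily.** Put $\kappa=1/(8M)$, and call round $t$ a *tick* if $\xi_t\ge\kappa$. With conditional probability at least $1/2$, the drawn arm has weight $w\ge1/(2N)$. We claim that such a round is a tick.

Otherwise, the value $X$ of the drawn arm rises by at least $1/(2w)-\kappa\ge1/(4w)$. Its weight then falls by at least $w(1-e^{-\eta/(4w)})\ge\eta/8$. By convexity, the other arms together gain at most $\eta\xi_t\sum_im(w_{t+1,i})<\eta/8$. This contradicts unit mass.

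**Step 2: one segment.** Let

$$\Phi(\mathbf Z)=\min_{\mathbf w\in\Delta_N}\Big\{\langle\mathbf Z,\mathbf w\rangle+\frac1\eta\sum_i\phi(w_i)\Big\}.$$

Its gradient is the minimizer. Adding $u$ to the coordinate of an arm of weight $w$ leaves that arm with weight at least $(w-\eta m(w)u)^+$. Integrating over $0\le u\le\ell_{t,I_t}/w$, with $w=w_{t,I_t}$, gives

$$\ell_{t,I_t}\le\Phi(\mathbf Z_t)-\Phi(\mathbf Z_{t-1})+\min\{1,\eta m(w)/w^2\}.$$

The last term has conditional mean $\sum_i\min\{w_{t,i},1/\tau(w_{t,i})\}\le Nv$.

Since $\phi(1)\le\phi(0)$, we have $\Phi(\mathbf Z)\le Z_i+N\phi(0)/\eta$ for every $i$. Since $\phi(w)-w\phi'(w)=\phi(0)-\int_0^w\omega\ge\phi(0)-w$, we also have

$$\Phi(\mathbf Z_{s-1})\ge\nu_s+(N\phi(0)-1)/\eta.$$

The conditional mean of $Z_{t,i}-Z_{t-1,i}$ is $\ell_{t,i}\mathbf 1\{w_{t,i}>0\}\le\ell_{t,i}$.

Consider a segment of length $L$ that starts at round $s$ and has comparator $i$. By telescoping, its regret conditional on the past is at most $X_{s,i}+1/\eta+NvL$. It is also at most $L$. Its expected regret is therefore at most

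$$\mathbb E\min\{X_{s,i},L\}+1/\eta+NvL.\tag{15}$$

**Step 3: the last draw.** For $u\le v$ we have $\tau(u)\le1/u$. Hence $g(w)\le g(v)+1/w$ for every $w>0$. If $t$ is the last round before $s$ in which arm $i$ was drawn, then

$$X_{s,i}\le g(v)+\frac2{w_{t,i}}-\sum_{t<u<s}\xi_u.$$

If there is no such round, then $X_{s,i}\le g(1/N)\le g(v)$.

Fix $t<s$, condition on the history through round $t$, and write $w=w_{t,i}$. Step 1 and the exponential Markov inequality give

$$\Pr\Big(\sum_{t<u<s}\xi_u<\frac2w\Big)\le e^2\Big(\frac{1+e^{-\kappa w}}2\Big)^{s-t-1}\le Ce^{-\kappa w(s-t)/4}.$$

Summing over all draws of arm $i$ before $s$ yields

$$\mathbb E\min\{X_{s,i},L\}\le g(v)+C\sum_{t<s}\mathbb E\Big[\min\{1,Lw_{t,i}\}\,e^{-\kappa w_{t,i}(s-t)/4}\Big].\tag{16}$$

**Step 4: time spent in a band.** Let $0\le w'<w''\le v$. In any window of at most $n$ consecutive rounds, the expected number of rounds with $w_{t,i}\in(w',w'']$ is at most

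$$2\Big(\frac{g(w')-g(w'')}\kappa+1\Big)(1+evn).\tag{17}$$

To see this, cut the window after each draw of arm $i$. Within a piece, $X_{t,i}$ is nonincreasing, and its values at distinct ticks differ by at least $\kappa$. So each piece contains at most $(g(w')-g(w''))/\kappa+1$ ticks in the band.

A draw at weight $w>ev$ leaves $X$ at most $g(w)+1/w<g(v)$, because $g(v)-g(w)\ge\tau(v)=1/v$. The next piece therefore misses the band. The other draws number at most $evn$ in expectation.

Finally, by Step 1, the expected number of rounds in the band is at most twice the expected number of ticks in it. This proves (17).

**Step 5: summation.** Split the sum in (16) according to $w=w_{t,i}$. Rounds with $w=0$ contribute nothing. Rounds with $w>v$ contribute at most $4/(\kappa v)\le4/(\kappa\eta)$ per segment.

For $w\in(v_{j+1},v_j]$ with $j<J$, cut the past into windows of $\lceil1/v_j\rceil$ rounds, going backward from $s$. We have $g(v_{j+1})-g(v_j)\le\tau(v_j)$ and $\tau(v_j)>1$. So (17) bounds the expected number of relevant rounds per window by $Ce^j\tau(v_j)/\kappa$. The largest exponential factors of the successive windows sum to at most $C/\kappa$. This gives the double sum in (14).

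For $0<w\le v_J$, sum over the segments first. Let segment $k$ start at $s_k$. For fixed $t$ and $w$,

$$\sum_{k:\,s_k>t}\min\{1,L_kw\}\,e^{-\kappa w(s_k-t)/4}\le C\int_t^\infty we^{-\kappa w(u-t)/4}\,du\le\frac C\kappa,$$

because the intervals $[s_k,s_k+\min\{L_k,1/w\})$ are disjoint. Applying (17) with $n=T$ to each arm bounds the total contribution by $C\kappa^{-2}N(1+\bar\tau)(1+vT)$.

If $vT\ge1$, combining these estimates with (15) proves (14). If $vT<1$, then (14) holds because the regret is at most $T<1/\eta$. ∎

### A.4 Proofs of Theorems 2 and 3

**Theorem 2, upper bound.** Constants may depend on $b$. Put $L=T/S$ and $v=L^{\theta-1}$, so that $\eta=v^{1+b}$ and $v\tau(v)=1$. If $v>1/N$, the claimed bound exceeds $T$. Otherwise Lemma 2 applies with

$$M=N,\qquad g(0)=\frac1{b\eta},\qquad \bar\tau\le\frac1b,\qquad e^j\tau(v_j)=v^{-b}v_j^{\,b-1}.$$

For $b<1$, splitting the inner sum of (14) at $v_j=1/L_k$ gives two geometric series, with total at most $Cv^{-b}L_k^{1-b}$. For $b=1$, the inner sum is at most $J/v\le v^{-2}$. By concavity of $x\mapsto x^{1-b}$, the regret is at most

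$$CN^3S\big[v^{-(1+b)}+vL+v^{-b}L^{1-b}\big].$$

By the definition of $\theta$, each term in brackets is at most $L^\theta$.

**Theorem 2, lower bound.** Consider a test block of size $L$. We may assume $R\le c_1L$ for a sufficiently small $c_1=c_1(b)$. The number $v$ of Lemma 1 then satisfies $vL\ge1/(80c_1)$. By (4),

$$\frac1v\asymp\frac{v^b}\eta,\qquad Y-G(\epsilon v)\le\frac{C\epsilon^b}v,\qquad Y\asymp\frac1\eta,\qquad Y-Y'\asymp\frac{L^{-b}}\eta.$$

Part (iv) applies with a constant $\epsilon=\epsilon(b)$ and gives $n\ge cvL$. Parts (i) and (ii) now yield

$$R\ge c\max\{v^{-(1+b)},\ vL,\ v^{-b}L^{1-b}\}.$$

The first two terms imply $R\ge cL^{(1+b)/(2+b)}$. The last two imply $R\ge cL^{1/(1+b)}$. Apply (5). ∎

**Theorem 3.** Lemma 2 applies with $v=\delta$, $M=2$ and $g(0)=\ln(1+1/\delta)/\eta$. Moreover,

$$e^j\tau(v_j)\le\frac1\eta,\qquad J\le1+\ln\frac1\eta,\qquad \bar\tau\le\frac{v_J}{\delta\eta}\le2\tau(v_J)\le2.$$

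Substitution in (14) proves the first bound, and the tuned bound follows when $\delta<1/N$. When the tuning gives $\delta=1/N$, use $\mathrm{Reg}_T(S)\le T$. ∎

### A.5 Proof of Theorem 4

Use one test block with $L=\lfloor T/2\rfloor$ and $D_0=0$, and keep the notation of Appendix A.2. Equations (7)–(12) did not require $R$ to be small. Constants may now depend on $(a,b,\lambda)$, but not on $\eta$ or $L$. Since $R\ge1/8$, we may take $L$ large.

Put

$$\gamma=1/|a|>1,\qquad H=\eta^{-1/(1-|a|)}\ge1,\qquad \Lambda=L/H.$$

Then $(\eta H)^\gamma=H$. On $(0,1/2]$ we have $\eta G(w)=(\alpha_\lambda/|a|)w^{-|a|}+O(1)$. Hence $q(z)=Hp(Hz)$ satisfies, for a constant $A>0$ and uniformly in $\eta\le1$,

$$q(z)\asymp z^{-\gamma},\qquad q(z)=Az^{-\gamma}\big(1+O(1/z)\big)\qquad(z\ge1).\tag{18}$$

For $y\ge0$, the conditional drift of $\min\{D_t,y\}$ is at least $\mathbf 1\{\Gamma(D_t)\le y\}-\frac12\mathbf 1\{D_t<y+1\}$. Summing over $t$ gives

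$$\mu\{\Gamma\le y\}\le\tfrac12\mu(-\infty,y+1)+y.\tag{19}$$

**Bounded $\Lambda$.** Suppose that $\Lambda$ is at most some fixed constant. For a small constant $\epsilon$,

$$\Gamma(\epsilon L)\le\epsilon L+C+C\epsilon^\gamma\Lambda^{\gamma-1}L\le L/4.$$

Then (19) with $y=L/4$ gives $\mu(\epsilon L,\infty)\ge L/4$, and (11) gives $R\ge cL$. So assume that $\Lambda$ is large.

**Step 1: integral inequalities.** For large $z$, define $z_*$ by $z_*+1/q(z_*)=z$. By (18), $z_*=(Az)^{1/\gamma}(1+O(z^{-c}))$. Put

$$u(z)=U(Hz)=\int_{(Hz_*,Hz]}p\,d\mu,$$

and define

$$K^+f(z)=2\int_{z_*-1}^zq(\zeta)f(\zeta)\,d\zeta,\qquad K^-f(z)=2\int_{z_*}^{z-1}q(\zeta+1)f(\zeta)\,d\zeta.$$

Apply (8) to $p(y)$ restricted to $[H(z_*-1),Hz]$, and to $p(y+H)$ restricted to $[Hz_*,H(z-1)]$. Since $p$ is nonincreasing and $U-1\le V\le U$, we obtain

$$K^-(u-1)\le u\le K^+u.\tag{20}$$

**Step 2: comparison functions.** Let $W_s(z)=(\ln z)^{s-1}/z$. Integration using (18) gives

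$$K^\pm W_s=2\gamma^{-s}W_s\,\big(1+O(1/\ln z)\big),\qquad K^\pm1=O(z^{1/\gamma-1}).$$

Choose $k>0$ with $\gamma^k=2$, and put $W^\pm=W_k\mp W_{k-1/2}$. Fix $z_0$ so that $z_*\ge1$ and $W_k/2\le W^+\le W^-\le2W_k$ on $[z_0,\infty)$. Then fix $z_1\ge z_0+1$ so that, for $z\ge z_1$, we have $z_0+1\le z_*\le z/2$, $K^\pm1\le1/2$, and

$$K^+W^+\le W^+,\qquad K^-W^-\ge W^-+cW_{k-1/2}.\tag{21}$$

We use the following comparison principle, for either sign. Suppose that $f$ is bounded on $[z_0,\Lambda]$, that $f\le0$ on $[z_0,z_1]$, and that $f\le K^\pm f$ on $[z_1,\Lambda]$. Then $\sup f^+\le\frac12\sup f^+$, so $f\le0$ throughout.

**Step 3: normalization.** Put $\sigma=\mu(-\infty,Hz_1]/H$. On $[z_0,z_1]$ we have $u\le q(1)\sigma$. Comparison applied to $u-C\sigma W^+$ gives $u\le C\sigma W_k$ on $[z_0,\Lambda]$.

By (9) and the bound $\mu(L,\infty)\le LU(L)$,

$$\Lambda=\frac{\mu(\mathbb R)}H\le\sigma+2\int_{z_0}^\Lambda u\,dz+\Lambda u(\Lambda)\le C\sigma(\ln\Lambda)^k.\tag{22}$$

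In particular, $\sigma$ is large.

**Step 4: a lower bound on $[z_0,z_1]$.** Fix a constant $z_2$ with $\Gamma(Hz_1)+1\le Hz_2$. Applying (19) with $y=\Gamma(Hz_1)$ gives

$$\mu(Hz_1,Hz_2)\ge H(\sigma-2z_2).$$

Let $z\in[z_0,z_1]$ and $n_0=\lceil2Hz_2\rceil$. From any state in $(Hz_1,Hz_2)$, the chain crosses $Hz$ downward within $n_0$ steps with probability at least $(1-p(Hz_0))^{n_0}\ge c$. Each crossing is charged in this way to at most $n_0$ visits. At most $n_0$ visits occur too close to time $L$ to be counted. Hence

$$u(z)\ge V(Hz)\ge c\,\frac{H(\sigma-2z_2)-n_0}{n_0}\ge c\sigma.$$

**Step 5: conclusion.** By Step 4, there is a constant $c_1>0$ such that $f=c_1\sigma W^--u\le0$ on $[z_0,z_1]$. On $[z_1,\Lambda]$, (20) and (21) give

$$f\le K^-f+K^-1-c\,c_1\sigma W_{k-1/2}\le K^-f.$$

The last inequality holds for large $\Lambda$ by (22), because $K^-1=O(z^{1/\gamma-1})$ and $1/\gamma<1$. Comparison and (22) now yield

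$$U(L)=u(\Lambda)\ge c\,\sigma W_k(\Lambda)\ge\frac c{\ln\Lambda}.$$

Since $z_*\le\Lambda/2$ at $z=\Lambda$, every jump across $L$ is made with $p\le2/L$. Thus (12) gives $U(L)\le960R/L$, and so $R\ge cL/\ln\Lambda$. ∎
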